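# Sign Descent Against a Tuned Schedule: A Tight √d Law Under Heavy-Tail Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

The softmax unigram model with Zipfian token frequencies is a minimal problem on which sign descent outperforms gradient descent (GD). For a vocabulary of size $d$, Yadav, Xie, Wang and Li bound the loss after $T$ steps by $O(\log^2 d/T)$ for sign descent and by $O(d/T)$ for normalized GD. We determine the cost of GD once its learning-rate schedule is tuned. A linearly decaying schedule that starts polynomially far above the stability threshold gives loss $\tilde O(d^2/T^4)$ for $\tilde\Omega(\sqrt d)\le T\le d$, without momentum. Conversely, no combination of linear warmup, decay and weight decay improves on the exponent $1/2$. Over all such choices, GD needs $\tilde\Theta\big(\sqrt d\,e^{-\sqrt{\varepsilon\log(d)/2}}\big)$ steps to reach loss $\varepsilon$, with or without gradient clipping.

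## 1. Introduction

Token frequencies in text roughly follow Zipf's law, and Kunstner et al. [7] traced much of the gap between Adam and GD on language models to this imbalance. Rare tokens have small gradients, so GD moves their logits slowly. Sign-based methods ignore the size of the gradient and avoid this difficulty.

Yadav et al. [13] made the explanation quantitative on the softmax unigram model. Their main theorem computes a complexity measure that equals $2\log^2 d$ in the $\ell_\infty$ norm and has order $d$ in the $\ell_2$ norm. This compares two upper bounds. An extended version [14] adds a lower bound of $\Omega_\varepsilon(\eta^{-1}d^{1-O(\varepsilon)}\log d)$ steps for GD with a constant step size $\eta<d/2$. Constant steps much larger than $\log d$ are unstable at the minimizer, so this points to a cost nearly linear in $d$. The scaling laws of Benhaim et al. [2] also concern stable constant steps.

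Language models, however, are trained with warmup and decay. A decaying schedule has to be stable only near its end. We show that using this freedom halves the exponent of $d$, and that it cannot do more.

Our contributions are the following.

1. We prove that GD with linear decay reaches loss $\tilde O(d^2/T^4)$ and fits every token probability to small relative error in $\tilde O(\sqrt d)$ steps. The best earlier guarantee we know for GD without momentum is $O(d^{0.787})$ steps, from silver step sizes [1].
2. We prove a lower bound for all warmup–decay schedules, with no restriction on the size of the learning rate and with weight decay allowed. It matches our upper bound up to powers of $\log d$, for all target losses between about $1/\log d$ and the initial loss.
3. Our main tool shows that the last iterate of GD is close to gradient flow in every coordinate whenever each squared step size is small compared with the sum of the remaining step sizes. The early steps need not be stable.

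The bounds match for plain and clipped GD. For exactly normalized GD a gap remains, which Section 4 describes.

## 2. Background and Preliminaries

**Notations.** We write $\sigma$ for the softmax, $H=\sum_{k=1}^d 1/k\in[\log d,1+\log d]$, and $\log_+x=\max\{\log x,0\}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log d$. The letter $C$ denotes a positive constant that may change between occurrences, and $d$ is assumed sufficiently large. Both $C$ and the threshold on $d$ are absolute, except that in Theorem 3.1, Corollary 3.1 and their proofs they may depend on the parameter $\delta$ below.

**Steepest Descent.** For a convex $f$ that is $L$-smooth in a norm $\|\cdot\|$, let $D$ be the smallest norm of a minimizer and set $\mathcal C_{\|\cdot\|}(f)=8LD^2$. The comparison in [13] rests on the following result.

**Theorem 2.1 (Xie and Li [12]; see [13, Theorem 2.1])** *Normalized steepest descent from $\theta_0=0$, with weight decay $\lambda=1/D$ and learning rates $\eta_t=2/(\lambda(t+2))$ for $t\ge0$, satisfies $f(\theta_T)-\min f\le \mathcal C_{\|\cdot\|}(f)/(T+2)$.*

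**Euclidean Methods and Schedules.** For $\delta\in[0,2]$ we study

$$\theta_{t+1}=(1-\lambda\eta_t)\theta_t-\eta_t\frac{\nabla f(\theta_t)}{\max\{\|\nabla f(\theta_t)\|_2,\delta\}},\qquad \theta_0=0. \tag{1}$$

If the denominator vanishes, we replace it by $2$. The choice $\delta=0$ is normalized GD with weight decay, and $\delta>0$ is GD with gradient clipping. Our gradients have norm at most $\sqrt2$, so $\delta=2$ is plain GD with step sizes $\eta_t/2$.

**Definition 2.1** *Parameters $\lambda\ge0$ and $\eta_0,\dots,\eta_{T-1}>0$ are* admissible *if $\lambda\eta_t\le1$ for all $t$ and $\eta_t/(t+1)$ is nonincreasing.*

This allows a linear warmup of any length, followed by any nonincreasing schedule. It includes constant, cosine, linear and warmup–stable–decay schedules, as well as the schedule of Theorem 2.1. The parameters may depend on $d$ and $T$.

## 3. Softmax Unigram Model

We use the model of [13].

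**Assumption 3.1** *The token frequencies are $p_k=1/(kH)$ for $k\in[d]$.*

The objective is

$$\boxed{f(\theta)=\mathrm{KL}(p\,\|\,\sigma(\theta))} \tag{2}$$

It satisfies $\nabla f(\theta)=\sigma(\theta)-p$, $\min f=0$ and $f(0)=(\frac12+o(1))\log d$. Theorem 3.1 of [13] states that $\mathcal C_{\|\cdot\|_\infty}(f)=2\log^2d$ and $\mathcal C_{\|\cdot\|_2}(f)=\Theta(d)$. We write $q_t=\sigma(\theta_t)$. The proofs for this section are in Appendix A.

A schedule can fail in two ways. If its step sizes add up to $S$, it raises logit $k$ by at most $Sp_k$, so it cannot fit tokens of rank much larger than $S$. If $S\gg T^2$, consecutive logits become so widely spaced that each step corrects at most one new token. Our first lemma combines these obstructions.

**Lemma 3.1** *Run (1) for $T\ge1$ steps with admissible parameters. Let $K=\min\{64HT^2/\delta,\ (8HT)^4\}$, with $1/0=\infty$. Then at most $K$ tokens have $q_{T,k}>e/d$, and*

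$$f(\theta_T)\ge\frac1{2H}\log_+^2\frac{d}{e^2H(K+1)}.$$

For the upper bound we compare GD with the gradient flow $\frac{d}{dr}\bar\theta(r)=-\nabla f(\bar\theta(r))$, $\bar\theta(0)=0$.

**Lemma 3.2** *For all $r>0$ and all integers $1\le K<d$,*

$$f(\bar\theta(r))\le He^{-r/(dH)}\qquad\text{and}\qquad f(\bar\theta(r))\le\frac{\log^2(d/K)}{2H}+\frac{KH^2}{2r}.$$

Now consider GD with arbitrary positive step sizes,

$$\theta_{t+1}=\theta_t-\alpha_t\nabla f(\theta_t),\qquad\theta_0=0. \tag{3}$$

In place of the usual stability condition we assume, for a small $c>0$, that

$$\alpha_t^2\le cR_t\quad\text{for }0\le t<T,\qquad\text{where }R_t=1+\sum_{s=t}^{T-1}\alpha_s. \tag{4}$$

A step can lower a logit by almost $\alpha_t$. Under (4), a frequent token has enough time left to recover from this, but a rare token may not. The next lemma shows that rare tokens never receive such an update.

**Lemma 3.3** *Assume (3) and (4) with $cH^2\le1/240$. Then $q_{t,k}\le30/k$ whenever $k\ge120H\sqrt{cR_t}$.*

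The unstable tokens still affect all the others, because they make the softmax denominator fluctuate. The logits always sum to zero, and we use this to show that the fluctuations average out.

**Lemma 3.4** *There is an absolute constant $c_1>0$ with the following property. Assume (3) and (4), and let $S=\sum_{t<T}\alpha_t$ and $\Gamma=H^6(1+S/d)$. If $\Gamma\sqrt c\le c_1$, then*

$$\|\theta_T-\bar\theta(S)\|_\infty\le C\,\Gamma\sqrt c.$$

Linear decay satisfies (4) with $c=O(S/T^2)$. For $S=\tilde O(d)$, GD therefore reproduces $S$ units of gradient flow in $\tilde O(\sqrt S)$ steps.

Let $T_\delta(\varepsilon)$ be the least $T\ge1$ for which some admissible parameters in (1) give $f(\theta_T)\le\varepsilon$. Our main result is the following.

**Theorem 3.1** *Fix $\delta\in(0,2]$.*

*(a) For every $\varepsilon\in[1/H,H/2]$,*

$$\frac{1}{CH}\,\sqrt d\;e^{-\sqrt{\varepsilon H/2}}\ \le\ T_\delta(\varepsilon)\ \le\ CH^{12}\sqrt d\;e^{-\sqrt{\varepsilon H/2}}.$$

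*The upper bound is attained by linear decay with $\lambda=0$.*

*(b) Let $CH^9\sqrt d\le T\le d$, $\lambda=0$ and $\eta_t=40\,dH^2(T-t)/T^2$. Then*

$$\max_{k\in[d]}\Big|\frac{q_{T,k}}{p_k}-1\Big|\le\frac{CH^{18}d}{T^2}\qquad\text{and}\qquad f(\theta_T)\le\frac{CH^{36}d^2}{T^4}.$$

Thus the cost of tuned GD scales as the square root of $\mathcal C_{\|\cdot\|_2}(f)$. At $T=\tilde\Theta(\sqrt d)$, the first learning rate in (b) is $\tilde\Theta(\sqrt d)$, while the stability threshold at the minimizer is $O(\log d)$. Substituting into part (a) and applying Theorem 2.1 gives the comparison with sign descent.

**Corollary 3.1** *Fix $\delta\in(0,2]$, $\varepsilon>0$ and $\gamma\in(0,1)$. Sign descent with weight decay reaches loss $\varepsilon$ in $O(\log^2d/\varepsilon)$ steps, whereas*

$$T_\delta(\varepsilon)=d^{1/2-o(1)}\qquad\text{and}\qquad T_\delta(\gamma f(0))=d^{(1-\sqrt\gamma)/2+o(1)}.$$

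## 4. Challenges in Extending to Exact Normalization

For $\delta=0$ our arguments give two statements that do not match.

**Lemma 4.1** *Consider (1) with $\delta=0$.*

*(a) There are learning rates, not necessarily admissible, that attain the upper bounds of Theorem 3.1.*

*(b) Every admissible run with $T\ge1$ and $f(\theta_T)\le\varepsilon$ has $T\ge d^{1/4}e^{-\sqrt{\varepsilon H/8}}/(CH^{5/4})$.*

Part (a) improves the $O(d/T)$ guarantee of [13] by changing only hyperparameters. Part (b) applies to the weight decay and schedule analyzed there, so it turns that comparison of upper bounds into a polynomial separation.

We do not determine the optimal exponent for admissible schedules at $\delta=0$. The effective step size $\eta_t/\|\nabla f(\theta_t)\|_2$ spikes whenever the frequent tokens happen to be fitted simultaneously. A positive $\delta$ caps these spikes. Without it, we cannot rule out that they help or harm a finely tuned schedule.

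## 5. Related Works

Kunstner and Bach [6] derive scaling laws for GD and sign descent on a Zipfian bigram model with squared loss. Benhaim et al. [2] treat cross-entropy. They find that a single context has relative error $(1-\tau)^2$ after effective time $d^\tau$, which corresponds to $d^{1-\sqrt\gamma}$ stable steps for relative error $\gamma$. Corollary 3.1 halves this exponent. Their Proposition 3.3 solves the flow in terms of the softmax denominator, which they also bound. We use the same representation. Their comparison of GD with the flow is for a locally stable constant step, whereas Lemma 3.4 allows polynomially larger steps. The slow movement of rare logits, which is one half of Lemma 3.1, also drives the lower bound in [14].

Wu et al. [10] and Wu, Marion and Bartlett [11] obtain square-root acceleration from large constant steps in logistic regression on separable data. These are the closest precedents for our upper bound. There the iterates reach a flat region in which the large step is stable. Our data are nonseparable, and our large steps are unstable at the minimizer itself. Meng et al. [8] show that constant steps can cycle on nonseparable data. The regime in which each step corrects one token resembles herding, the infinite-step limit of likelihood ascent [3].

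For general smooth convex functions, silver step sizes give the rate $T^{-\log_2(1+\sqrt2)}$ [1], and this exponent is optimal among predetermined schedules [5, 15]. Nesterov's method [9] uses momentum and guarantees $O(d/T^2)$ on (2). Neither method falls under Definition 2.1. Linear decay is known to give optimal last-iterate bounds for Lipschitz convex functions [4, 16], but on (2) those bounds are $O(\sqrt{d/T})$.

## 6. Conclusion and Future Works

On the Zipfian unigram model, tuning warmup and decay lowers the cost of GD from about $d$ steps to about $\sqrt d$, and no further. Sign descent keeps a polynomial advantage. Our statements are asymptotic, and the powers of $\log d$ are too large to predict behavior at practical vocabulary sizes. Open problems include reducing these powers, closing the gap in Section 4, and treating arbitrary oscillating schedules and bigram models.

## References

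[1] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530, 2023.

[2] A. Benhaim, F. Bach, and F. Kunstner. The cross-entropy gap: Scaling laws for sign descent and gradient descent. arXiv:2612.02334, 2026.

[3] Y. Chen and M. Welling. Herding as a learning system with edge-of-chaos dynamics. arXiv:1602.03014, 2016.

[4] A. Defazio, A. Cutkosky, H. Mehta, and K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831, 2023.

[5] Y. Jeong and Y. Hong. Silver rate is sharp for gradient descent. arXiv:2611.30100, 2026.

[6] F. Kunstner and F. Bach. Scaling laws for gradient descent and sign descent for linear bigram models under Zipf's law. arXiv:2505.19227, 2025.

[7] F. Kunstner, A. Milligan, R. Yadav, M. Schmidt, and A. Bietti. Heavy-tailed class imbalance and why Adam outperforms gradient descent on language models. NeurIPS, 2024.

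[8] S. Y. Meng, A. Orvieto, D. Y. Cao, and C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033, 2024.

[9] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27:372–376, 1983.

[10] J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. arXiv:2402.15926, 2024.

[11] J. Wu, P. Marion, and P. L. Bartlett. Large stepsizes accelerate gradient descent for regularized logistic regression. NeurIPS, 2025. arXiv:2506.02336.

[12] S. Xie and Z. Li. Implicit bias of AdamW: $\ell_\infty$-norm constrained optimization. ICML, 2024.

[13] R. Yadav, S. Xie, T. Wang, and Z. Li. Provable benefit of sign descent: A minimal model under heavy-tail class imbalance. OPT Workshop, 2025.

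[14] R. Yadav, S. Xie, T. Wang, and Z. Li. Provable benefit of SignGD: A minimal model under heavy-tailed class imbalance. arXiv:2512.00763, extended version of [13].

[15] Y. Ye and K. Liu. Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152, 2026.

[16] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

## Appendix A. Proofs for Unigram Model

The coordinates of $\nabla f$ sum to zero. Hence so do the coordinates of every iterate and of the flow. By Jensen's inequality, each such point satisfies

$$\sum_je^{\theta_j}\ge d,\qquad \sigma(\theta)_k\le e^{\theta_k}/d. \tag{5}$$

We also use $\mathrm{KL}(p\|q)\le\sum_k(p_k-q_k)^2/q_k$, which follows from $\log x\le x-1$.

### A.1. Proof of Lemma 3.1

We may assume $T<d$, since otherwise $K\ge d$ and both claims are trivial. Let $n_s\in[\delta,2]$ be the denominator in (1), and put $w_{s,t}=\eta_s\prod_{s<i<t}(1-\lambda\eta_i)\ge0$. Unrolling (1) gives

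$$\theta_t=\sum_{s<t}\frac{w_{s,t}}{n_s}(p-q_s).$$

Let $A_t=\sum_{s<t}w_{s,t}/n_s$, $B_t=\sum_{s<t}w_{s,t}$ and $L_t=\sum_{s<t}\eta_s$. Then $B_t/2\le A_t\le B_t/\delta$. Since $\lambda B_t=1-\prod_{s<t}(1-\lambda\eta_s)\ge1-e^{-\lambda L_t}$, and $B_t=L_t$ when $\lambda=0$, we have

$$\tfrac12\min\{L_t,1/\lambda\}\le B_t\le\min\{L_t,1/\lambda\}.$$

The ratio $2L_t/(t(t+1))$ is a running weighted average of the nonincreasing sequence $\eta_s/(s+1)$, so it is nonincreasing. It follows that

$$A_t\ge\frac{t(t+1)}{4T(T+1)}B_T\qquad(1\le t\le T).$$

**Case 1: $B_T\ge32H^2T(T+1)$.** Then $A_t\ge8H^2t(t+1)$. We show by induction on $t\in[1,T]$ that $q_{t,k}\le d^{-4}$ for all $k>t$. The vector $q_0$ is uniform, and the induction hypothesis gives $q_{s,t}\le d^{-4}$ for $1\le s<t$. So for $k>t$,

$$\theta_{t,t}-\theta_{t,k}\ge A_t\Big(\frac1{Ht(t+1)}-d^{-4}\Big)\ge\frac{A_t}{2Ht(t+1)}\ge4H.$$

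Thus $q_{t,k}\le e^{-4H}\le d^{-4}$. In particular, at most $T\le K$ tokens have $q_{T,k}>e/d$.

**Case 2: $B_T<32H^2T(T+1)\le64H^2T^2$.** By (5), $q_{T,k}>e/d$ requires $\theta_{T,k}>1$. Since $\theta_{T,k}\le A_Tp_k$, this holds for at most $64HT^2/\delta$ tokens. Since $\|\theta_T\|_2\le B_T$, it also holds for at most $(8HT)^4$ tokens.

**The loss.** Write $f(\theta_T)=\sum_k\big(p_k\log(p_k/q_{T,k})-p_k+q_{T,k}\big)$, a sum of nonnegative terms. If $q_{T,k}\le e/d$, term $k$ is at least $p_k\log_+(D/k)$, where $D=d/(e^2H)$. This bound is nonincreasing in $k$, so

$$f(\theta_T)\ge\sum_{k>K}\frac{\log_+(D/k)}{Hk}\ge\frac1H\int_{K+1}^\infty\frac{\log_+(D/x)}x\,dx=\frac1{2H}\log_+^2\frac D{K+1}.\qquad\blacksquare$$

### A.2. Proof of Lemma 3.2

Let $\bar q=\sigma(\bar\theta)$, $\bar z=1/\sum_je^{\bar\theta_j}$ and $\bar u_k=p_ke^{-\bar\theta_k}$. Then

$$\dot{\bar u}_k=p_k(\bar z-\bar u_k),\qquad\bar u_k(0)=p_k,\qquad\bar q_k=\frac{p_k\bar z}{\bar u_k},\qquad\frac1{\bar z}=\sum_k\frac{p_k}{\bar u_k}.$$

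We first show that at all times

$$\bar z\ge p_d,\qquad\bar u_k\ge p_d,\qquad p_d\le\bar q_k\le1/k,\qquad|\bar\theta_k|\le H. \tag{6}$$

The formula $e^{-\bar\theta_k(r)}=e^{-p_kr}+\int_0^re^{-p_k(r-x)}\bar z(x)\,dx$ shows that $\bar q_k$ is nonincreasing in $k$. Hence $\bar q_k\le1/k$.

Initially $\bar z>\bar u_d$. Suppose there is a first time of equality. Up to that time, for $k<d$,

$$\frac d{dr}(\bar u_k-\bar u_d)=-p_k(\bar u_k-\bar u_d)+(p_k-p_d)(\bar z-\bar u_d)\ge-p_k(\bar u_k-\bar u_d).$$

So $\bar u_k>\bar u_d$ at that time. Since $\bar z$ is a weighted harmonic mean of the $\bar u_k$, this gives $\bar z>\bar u_d$, a contradiction.

Thus $\bar z>\bar u_d$ and $\bar u_k\ge\bar u_d$ at all times, and $\bar u_d$ increases from $p_d$. This also gives $\bar q_k\ge\bar q_d\ge p_d$. Finally, $e^{\bar\theta_k}=p_k/\bar u_k\le d$, and $e^{\bar\theta_k}\ge d\bar q_k\ge1/H$ by (5). This proves (6).

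Since $\bar q_k\ge p_d$, we have $\|\nabla f(\bar\theta)\|_2^2\ge p_df(\bar\theta)$. Together with $f(0)\le H$, this gives the first bound of the lemma.

By convexity, $\frac d{dr}\frac12\|\bar\theta-x\|_2^2\le f(x)-f(\bar\theta)$ for every $x$. Since $f(\bar\theta)$ is nonincreasing, integrating gives $f(\bar\theta(r))\le f(x)+\|x\|_2^2/(2r)$. Let $\pi\in[p_d,p_K]$ be the average of $p_{K+1},\dots,p_d$. Choose $x_k=\log(p_k/\pi)$ for $k\le K$ and $x_k=0$ otherwise. Then $\|x\|_2^2\le KH^2$. Also $\sigma(x)_k$ equals $p_k$ for $k\le K$ and $\pi$ otherwise. Therefore

$$f(x)\le\sum_{K<k\le d}\frac{\log(d/k)}{Hk}\le\frac{\log^2(d/K)}{2H}.\qquad\blacksquare$$

### A.3. Proof of Lemma 3.3

Fix $t$ and $k\ge120H\sqrt{cR_t}$. We may assume $k>30$. The set $J=\{j:k/4\le j\le k/2\}$ then has at least $k/5$ elements. Put $x_{s,j}=\theta_{s,j}-\theta_{s,k}$, and call $j\in J$ *low* if $x_{t,j}<-1$.

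It suffices to show that at most $k/10$ indices are low. At least $k/10$ tokens then have $q_{t,j}\ge q_{t,k}/e$, which forces $q_{t,k}\le10e/k\le30/k$.

Let $\beta_s=\alpha_sq_{s,k}$ and $b_s=\alpha_sp_k+\beta_s$. For $j\in J$ we have $p_j-p_k\in[p_k,3p_k]$ and $\alpha_sq_{s,j}=\beta_se^{x_{s,j}}$. Hence

$$b_s-\beta_se^{x_{s,j}}\le x_{s+1,j}-x_{s,j}\le3b_s-\beta_se^{x_{s,j}}. \tag{7}$$

**Step 1: Every low token received a large update.** For a low $j$, let $s=s(j)<t$ be the last time with $x_{s,j}\ge0$. It exists because $x_{0,j}=0$. For $s<i<t$, (7) gives $x_{i+1,j}-x_{i,j}\ge b_i(1-e^{x_{i,j}})>0$. So $x_{i,j}\le x_{t,j}<-1$, and each of these increments is at least $b_i/2$. Summing the increments from $s$ to $t-1$ yields

$$\alpha_sq_{s,j}\ge1+x_{s,j}+\frac12\sum_{i=s}^{t-1}b_i\ge1+\frac{\Phi(j)}6,\qquad\Phi(j):=x_{s,j}+3\sum_{i=s}^{t-1}b_i\ge0. \tag{8}$$

In particular, $\alpha_s\ge\frac12p_k(R_s-R_t)$. By (4), $\alpha_s^2\le cR_t+2cHk\,\alpha_s$, and so

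$$\alpha_{s(j)}\le\sqrt{cR_t}+2cHk. \tag{9}$$

**Step 2: Earlier updates must have been larger.** Let $j,j'$ be low with $s=s(j)<s'=s(j')$. By (8), $\beta_se^{x_{s,j}}\ge1$. Since $\max_x(x-\beta_se^x)=-\log\beta_s-1$, (7) gives

$$x_{s+1,j'}\le-\log\beta_s-1+3b_s\le x_{s,j}-1+3b_s.$$

Each later increment is at most $3b_i$. So $x_{s',j'}\le x_{s,j}-1+3\sum_{i=s}^{s'-1}b_i$, which says that $\Phi(j)\ge\Phi(j')+1$.

**Step 3: Counting.** List the distinct values of $s(j)$ as $s_1>s_2>\cdots$. There are at most $d$ of them. If $s(j)=s_n$, Step 2 gives $\Phi(j)\ge n-1$, so $\alpha_{s_n}q_{s_n,j}\ge n/6$ by (8). Since $q_{s_n}$ is a probability vector, at most $6\alpha_{s_n}/n$ indices have $s(j)=s_n$. Summing over $n$ and using (9), the number of low indices is at most

$$6H\sqrt{cR_t}+12cH^2k\le\frac k{20}+\frac k{20}.\qquad\blacksquare$$

### A.4. Proof of Lemma 3.4

We prove a more flexible statement, which is also needed for Theorem 3.1(b).

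**Lemma A.1** *There is an absolute constant $c_0>0$ with the following property. Assume (3) and (4), and define $S$ and $\Gamma$ as in Lemma 3.4. Suppose that $\nu\ge Hc$ satisfies $\Gamma\nu\le c_0$ and*

$$k\alpha_t|q_{t,k}-p_k|\le\nu R_t\qquad\text{whenever }t<T\text{ and }k\ge120H\sqrt{cR_t}. \tag{10}$$

*Then $\|\theta_T-\bar\theta(S)\|_\infty\le C\Gamma\nu$.*

By Lemma 3.3, the left side of (10) is at most $30\sqrt{cR_t}\le30\sqrt c\,R_t$. Lemma 3.4 is therefore the case $\nu=30\sqrt c$.

**Proof** The hypotheses give $cH^7\le c_0$. We take $c_0$ small enough for all the smallness conditions below.

**Step 1: GD as a perturbed linear system.** Let $S_t=\sum_{s<t}\alpha_s$ and $\theta(0)=0$. For $r\in(S_t,S_{t+1}]$ define

$$\theta(r)=\theta_t+(r-S_t)(p-q_t),\qquad z(r)=\Big(\sum_je^{\theta_{t,j}}\Big)^{-1}\le\frac1d.$$

The function $z$ is left-continuous and piecewise constant. Put $u_k(r)=p_ke^{-\theta_k(r)}$. Differentiating inside a step gives the exact equation

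$$\dot u_k=p_k(z+\xi_k-u_k),\qquad\xi_k(r)=z(r)\big(e^{(r-S_t)(q_{t,k}-p_k)}-1\big). \tag{11}$$

For all real $r\le S$, set

$$R(r)=1+S-r,\qquad m(r)=\sqrt{2cR(r)},\qquad\mu(r)=\min\{m(r),\nu R(r)\}.$$

The function $\mu$ is concave and nonincreasing. If $r$ lies in step $t$, then $R_t\le R(r)+\alpha_t\le R(r)+R_t/2$. Hence $R_t\le2R(r)$ and $\alpha_t\le\sqrt{cR_t}\le m(r)$.

Fix $r\in[0,S]$ and $k\ge2000Hm(r)$, and let $\zeta_k(r)=\frac{480H}k\,\mu(r-2Hk)$. We claim that

$$\int_0^rp_ke^{-p_k(r-x)}|\xi_k(x)|\,dx\le p_d\zeta_k(r),\qquad\sup_{r<x\le S}|\xi_k(x)|\le p_d\zeta_k(r). \tag{12}$$

First suppose that $k\ge120Hm(x)$, with $x$ in step $t$. Lemma 3.3 and (10) give $\alpha_t|q_{t,k}-p_k|\le30\mu(x)/k\le1$. So $|\xi_k(x)|\le60\mu(x)/(dk)$. This case includes all $x\ge r$, which proves the second bound in (12).

Now suppose that $k<120Hm(x)$. Then $m(x)>2m(r)$. Since $m(x)^2=m(r)^2+2c(r-x)$, we get $m(x)^2\le3c(r-x)$. Consequently

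$$k+m(x)\le\frac{CH^2m(x)^2}k\le CcH^3p_k(r-x)\le\frac{p_k(r-x)}2.$$

Also $m(x)\le120Hm(x)^2\le240\nu R(x)$, so $m(x)\le240\mu(x)$. Using $|\xi_k(x)|\le m(x)e^{m(x)}/d$ and $k\le e^k$, we obtain

$$|\xi_k(x)|\le\frac{240\,\mu(x)}{dk}\,e^{p_k(r-x)/2}.$$

This inequality therefore holds for all $x\in(0,r]$. Jensen's inequality for the exponential distribution of mean $2/p_k=2Hk$ gives the first bound in (12).

The two terms in the definition of $\mu$ also give

$$\zeta_k(r)\le\frac{480H}k\big(m(r)+2\sqrt{cHk}\big)\le\frac14,\qquad\zeta_k(r)\le480H\nu\Big(\frac{R(r)}k+2H\Big). \tag{13}$$

**Step 2: Crude bounds for every token.** For all $k$ and all $r\in[0,S]$,

$$\theta_k(r)\ge-\log(2H)-m(r)-cHk/2. \tag{14}$$

To see this, let $s<T$ be the last index with $S_s\le r$ and $\theta_{s,k}>-\log(2H)$. During step $s$, the velocity of $\theta_k$ is at least $p_k-1$. During any later step $t$ up to time $r$, (5) gives $q_{t,k}\le p_d/2$, so the velocity is at least $p_k/2$. Thus

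$$\theta_k(r)\ge-\log(2H)-\alpha_s+\tfrac12p_k(r-S_s).$$

By (4), $\alpha_s\le m(r)+\sqrt{c(r-S_s)}\le m(r)+\frac12p_k(r-S_s)+c/(2p_k)$. This proves (14).

In the other direction, $e^{\theta_{t,k}}\le1/z(r)$ for $r$ in step $t$, and a step moves a logit by at most $\alpha_t$. Hence

$$\theta_k(r)\le2H+m(r)\qquad\text{if }r=0\text{ or }z(r)\ge p_d/2. \tag{15}$$

**Step 3: The normalizer cannot stay biased.** Let $b\in[\frac12,2]$ satisfy $|b-1|\ge\Gamma\nu$, and let $\chi=\operatorname{sign}(b-1)$. Define

$$N_b(r)=\chi\int_0^r(z-b\bar z),\qquad h(b)=N_b(S)-\min_{[0,S]}N_b.$$

Let $r_1$ minimize $N_b$ on $[0,S]$. We claim that

$$h(b)\le\kappa\,p_dR(r_1),\qquad\text{where }\kappa=CH^5\nu. \tag{16}$$

The idea is that a large rise of $N_b$ would push almost all logits in one direction relative to the flow, although their sum is fixed. We work at extremal times of $N_b$, as in Riesz's rising sun argument.

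Write $N=N_b$, $R=R(r_1)$, $m=m(r_1)$ and $\zeta_k=\zeta_k(r_1)$. Let $r_2$ maximize $N$ on $[r_1,S]$, and put $h'=N(r_2)-N(r_1)\ge h(b)$. We may assume $h'>0$, so that $\Delta=r_2-r_1>0$.

Let $\rho_k$ and $\rho_k'$ be the values of $u_k/\bar u_k=e^{\bar\theta_k-\theta_k}$ at $r_1$ and $r_2$. Then

$$\sum_k\log\rho_k=\sum_k\log\rho_k'=0. \tag{17}$$

Call $k$ a *head* token if $k<2000Hm$, and a *tail* token otherwise.

*Tail tokens.* Put $y_k=\chi(u_k-b\bar u_k)$. Then $y_k(0)\le0$ and $\dot y_k=p_k(\dot N+\chi\xi_k-y_k)$. Solving this equation and integrating by parts gives, for any $k$ and any $r\le r'$,

$$\begin{aligned}y_k(r')={}&e^{-p_k(r'-r)}\big[y_k(r)+p_k(N(r')-N(r))\big]\\&+\int_r^{r'}p_ke^{-p_k(r'-x)}\big[p_k(N(r')-N(x))+\chi\xi_k(x)\big]\,dx.\end{aligned} \tag{18}$$

For a tail token, apply (18) on $[0,r_1]$ and on $[r_1,r_2]$, and use (12). This gives

$$y_k(r_1)\le p_d\zeta_k,\qquad y_k(r_2)\ge e^{-p_k\Delta}\big(y_k(r_1)+p_kh'\big)-(1-e^{-p_k\Delta})p_d\zeta_k.$$

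Define

$$\omega_k=e^{-p_k\Delta}\frac{\bar u_k(r_1)}{\bar u_k(r_2)}=\exp\Big(-\int_{r_1}^{r_2}\bar q_k\Big),\qquad G_k=h'e^{\theta_k(r_1)}.$$

By (6), $e^{-\Delta/k}\le\omega_k\le e^{-p_d\Delta}$. The equation for $\bar u_k$ and the bound $\bar z\ge p_d$ give $(1-\omega_k)\bar u_k(r_2)\ge(1-e^{-p_k\Delta})p_d$. Dividing the two inequalities for $y_k$ by $\bar u_k(r_1)$ and $\bar u_k(r_2)$ respectively, we get

$$\chi(\rho_k-b)\le\zeta_k,\qquad\chi(\rho_k'-b)\ge\omega_k\big[\chi(\rho_k-b)+\rho_kG_k\big]-(1-\omega_k)\zeta_k. \tag{19}$$

Since $z\le Hp_d\le H\bar z$, equations (11)–(13) give both $u_k(r_1)\le H\bar u_k(r_1)+p_d$ and $u_k(r_1)\le\max\{p_k,Hp_d\}+p_d$. Hence $\rho_k\le2H$ and $G_k\ge h'/(2H)$.

Set $D_k=\chi\log\big((b+\chi\zeta_k)/\rho_k\big)$. This is nonnegative by (19). Note that $b-\zeta_k\ge\frac14$.

If $\chi=1$, then (19) reads $\rho_k'\ge\omega_k\rho_k(1+G_k)+(1-\omega_k)(b-\zeta_k)$. We have $\log\frac{b+\zeta_k}{b-\zeta_k}\le8\zeta_k$, so concavity of the logarithm gives

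$$\log(\rho_k'/\rho_k)\ge\omega_k\log(1+G_k)+(1-\omega_k)(D_k-8\zeta_k).$$

If $\chi=-1$, then (19) reads $\rho_k'\le\omega_k\rho_k(1-G_k)+(1-\omega_k)(b+\zeta_k)$, and $\rho_k\ge\frac14$. Therefore

$$-\log(\rho_k'/\rho_k)\ge1-\rho_k'/\rho_k\ge\omega_kG_k+(1-\omega_k)(1-e^{-D_k}-8\zeta_k).$$

Here $D_k\le\log(8H)$, so $1-e^{-D_k}\ge D_k/(1+D_k)\ge D_k/(2H)$.

In both cases,

$$\chi\log\frac{\rho_k'}{\rho_k}\ge\omega_k\log\Big(1+\frac{h'}{2H}\Big)+(1-\omega_k)\Big(\frac{D_k}{2H}-8\zeta_k\Big). \tag{20}$$

*Head tokens.* Let $M=3(H+m)$. A head token has $cHk/2\le m$. So (6) and (14) give $\log\rho_k\le M$ and $\log\rho_k'\le M$.

If $\chi=1$, the left derivative of $N$ at $r_2$ is nonnegative, so $z(r_2)\ge b\bar z(r_2)\ge p_d/2$. Then (15) gives $\log\rho_k'\ge-M$.

If $\chi=-1$, either $r_1=0$ or the left derivative of $N$ at $r_1$ is nonpositive. In the latter case $z(r_1)\ge b\bar z(r_1)\ge p_d/2$. Either way, (15) gives $\log\rho_k\ge-M$.

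In both cases, the quantity $D_k:=M-\chi\log\rho_k$ satisfies

$$D_k\ge0,\qquad\chi\log(\rho_k'/\rho_k)\ge D_k-2M. \tag{21}$$

*Summation.* Every token satisfies $D_k\ge|\log b|-\chi\log\rho_k$. So $\sum_kD_k\ge d|\log b|$ by (17).

If the head is nonempty, then $2000Hm>1$ and $M\le CH^2m$. Hence in all cases

$$2M\cdot\#\text{head}\le CH^3m^2\le CH^3\nu R.$$

By (13) and $1-\omega_k\le\min\{1,R/k\}$,

$$\sum_{\text{tail}}(1-\omega_k)\zeta_k\le480H\nu\sum_{k=1}^d\frac{R+2HR}k\le CH^3\nu R.$$

Now sum (20) and (21) over all tokens. The left sides add up to zero by (17). Since $R\le d(1+S/d)$, we obtain

$$\log\Big(1+\frac{h'}{2H}\Big)\sum_{\text{tail}}\omega_k+\frac{1-e^{-p_d\Delta}}{2H}\,d\,|\log b|\le CH^3\nu R\le\frac{Cd\,\Gamma\nu}{H^3}. \tag{22}$$

If $\Delta\ge d$, the second term on the left is at least $d\,\Gamma\nu/(8H^2)$. This is impossible for large $d$, so $\Delta<d$.

The head has at most $CH^3\nu R<d/2$ tokens. Thus every $k\ge d/2$ is a tail token, and it has $\omega_k\ge e^{-2}$. Now (22) gives $\log(1+h'/(2H))\le CH^3\nu R/d\le1$. Therefore $h'\le CH^4\nu R/d=CH^5\nu\,p_dR$, which proves (16).

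**Step 4: Removing the dependence on $r_1$.** Fix $\chi\in\{\pm1\}$, and let $n=\lceil\log_2(1+S)\rceil\le CH(1+S/d)$. For $0\le i\le n$ put $b_i=1+\chi(\Gamma\nu+i\kappa)$. Then $\Gamma\nu\le|b_i-1|\le C\Gamma\nu\le\frac12$, so Step 3 applies to each $b_i$.

For $i\ge1$, let $r_1$ minimize $N_{b_i}$. By (6) and (16),

$$h(b_{i-1})\ge N_{b_{i-1}}(S)-N_{b_{i-1}}(r_1)\ge h(b_i)+\kappa p_d(S-r_1)\ge2h(b_i)-\kappa p_d.$$

So $h(b_i)-\kappa p_d\le\frac12\big(h(b_{i-1})-\kappa p_d\big)$. Also $h(b_0)-\kappa p_d\le\kappa p_dS$ by (16). We conclude that $h(b_n)\le2\kappa p_d$.

Since $2000Hm(S)\le1$, the bounds (12) and (13) hold at $r=S$ for every token. Applying (18) on $[0,S]$ with $b=b_n$ gives $y_k(S)\le p_kh(b_n)+p_d\zeta_k(S)$. Dividing by $\bar u_k(S)\ge p_d$,

$$\chi\big(e^{\bar\theta_k(S)-\theta_{T,k}}-b_n\big)\le2\kappa+CH^2\nu.$$

The two choices of $\chi$ together give $|e^{\bar\theta_k(S)-\theta_{T,k}}-1|\le C\Gamma\nu\le\frac12$. Taking logarithms completes the proof. $\blacksquare$

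### A.5. Proof of Theorem 3.1

#### A.5.1. Upper Bounds

Take $\lambda=0$ and $\eta_t=a(T-t)$ with $a>0$. This schedule is admissible. The update (1) then has the form (3) with $\eta_t/2\le\alpha_t\le\eta_t/\delta$. In particular $R_t\ge a(T-t)^2/4$. So (4) holds, and we have

$$c=\frac{4a}{\delta^2},\qquad\frac{aT^2}4\le S\le\frac{aT^2}\delta. \tag{23}$$

**Part (a).** Let $\ell=\sqrt{2\varepsilon H}\in[\sqrt2,H]$ and $K=\lceil de^{1-\ell}\rceil$. Then $K<d$. Also $de^{1-\ell}\ge1$, so $K\le2de^{1-\ell}$. Choose

$$T=\lceil H^{12}\sqrt K\rceil,\qquad a=8KH^3/T^2.$$

By (23), $S\ge2KH^3$, $\Gamma\le CH^9$ and $\Gamma\sqrt c\le CH^{-3/2}$. The function $f$ is $2$-Lipschitz in the $\ell_\infty$ norm. So Lemmas 3.2 and 3.4 give

$$f(\theta_T)\le\frac{(\ell-1)^2}{2H}+\frac1{4H}+\frac C{H^{3/2}}\le\varepsilon-\frac1{4H}+\frac C{H^{3/2}}\le\varepsilon.$$

Finally, $T\le CH^{12}\sqrt d\,e^{-\ell/2}$, and $\ell/2=\sqrt{\varepsilon H/2}$.

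**Part (b).** Here $a=40dH^2/T^2$. By (23) and $T\le d$,

$$S\ge10dH^2,\qquad\Gamma\le CH^8,\qquad c\ge1/d,\qquad\Gamma^2c\le CH^{18}d/T^2.$$

The assumed lower bound on $T$ makes $\Gamma^2c$ smaller than any prescribed constant. By Lemma 3.2 and Pinsker's inequality,

$$|\bar q_k(r)-p_k|\le d^{-4}\qquad\text{for }r\ge9dH^2. \tag{24}$$

We claim that

$$k|q_{t,k}-p_k|\le C\Gamma\sqrt{cR_t}\qquad\text{whenever }k\ge120H\sqrt{cR_t}. \tag{25}$$

If $\Gamma\sqrt{cR_t}>c_1$, this follows from Lemma 3.3.

Otherwise, taking $c_1\le1$, we have $R_t\le1/c\le d$, and so $S_t\ge9dH^2$. For $s<t$,

$$\alpha_s^2\le c(R_t+S_t-S_s)\le cR_t(1+S_t-S_s).$$

Thus the first $t$ steps, viewed as a complete run, satisfy (4) with $cR_t$ in place of $c$. Lemma 3.4 gives $\|\theta_t-\bar\theta(S_t)\|_\infty\le C\Gamma\sqrt{cR_t}$, and hence $|q_{t,k}/\bar q_k(S_t)-1|\le C\Gamma\sqrt{cR_t}$. Together with $\bar q_k\le1/k$ and (24), this proves (25).

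Multiplying (25) by $\alpha_t\le\sqrt{cR_t}$ shows that (10) holds with $\nu=C\Gamma c\ge Hc$. Lemma A.1 then gives $\|\theta_T-\bar\theta(S)\|_\infty\le C\Gamma^2c$. Using (24) once more,

$$\max_k|q_{T,k}/p_k-1|\le C\Gamma^2c\le CH^{18}d/T^2.$$

This is at most $\frac12$ by the lower bound on $T$. Therefore

$$f(\theta_T)\le\sum_k\frac{(p_k-q_{T,k})^2}{q_{T,k}}\le2\max_k\Big|\frac{q_{T,k}}{p_k}-1\Big|^2\le\frac{CH^{36}d^2}{T^4}.$$

#### A.5.2. Lower Bound

If an admissible run has $f(\theta_T)\le\varepsilon$, the quantity $K$ of Lemma 3.1 satisfies

$$K+1\ge\frac d{e^2H}\,e^{-\sqrt{2\varepsilon H}}. \tag{26}$$

Since $K+1\le66HT^2/\delta$, the lower bound in part (a) follows. $\blacksquare$

### A.6. Proof of Lemma 4.1

For (a), let $\theta_t$ be the iterates of plain GD ($\delta=2$) from Theorem 3.1, with step sizes $\alpha_t$. Normalized GD with $\lambda=0$ and $\eta_t=\alpha_t\|\nabla f(\theta_t)\|_2$ has the same iterates. If a gradient vanishes, any positive $\eta_t$ can be used at that step.

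For (b), combine (26) with $K+1\le2(8HT)^4$. $\blacksquare$
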